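# Sharp Effects of Sample Imbalance in Hierarchical Dirichlet Process Mixtures with a Gamma Prior on the Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known contraction rates for hierarchical Dirichlet process (HDP) mixtures deteriorate when the largest sample size $N$ outgrows the smallest one $n$. We show that this deterioration really occurs when the concentration parameter shared by a fixed number of groups receives its customary gamma prior. We consider Gaussian mixtures on $\mathbb R^d$ over the HDP or its boosted version, with Gaussian base measure. For $\beta$-smooth densities, under the standard conditions on the covariance prior that give nearly minimax rates for one sample, the worst-case Hellinger rate is $(N/n)^{1/2}N^{-\beta/(2\beta+d)}\wedge 1$ up to logarithmic factors. This is the rate that Catalano et al. (2022) obtained as an upper bound for fixed concentration. It follows that the exponent in their reinforced Kullback–Leibler condition cannot be lowered. With three or more groups, the posterior can be inconsistent once $N\ge n^{1+2\beta/d+\eta}$, $\eta>0$. For supersmooth densities, with kernel covariance known or confined between two multiples of the identity, the worst-case rate is $n^{-1/2+o(1)}(\log N)^{d/2}$ when $n^{\eta}\le \log N\le n^{1/d}$. Here inconsistency with three groups occurs once $\log N\ge n^{1/d+\eta}$.

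**Keywords:** Bayesian asymptotics, concentration parameter, hierarchical process, lower bounds, partial exchangeability, posterior contraction rates, posterior inconsistency.

## 1. Introduction

Hierarchical priors are often adopted so that small samples may benefit from large ones. In the hierarchical Dirichlet process (HDP) of Teh et al. (2006), the mixing distribution of each group is a Dirichlet process centered at a common random parent. A concentration parameter $\theta$ governs the shrinkage towards that parent. Since $\theta$ is hard to elicit, Teh et al. (2006) give it a gamma prior, as Escobar and West (1995) did for one sample, and this has become common practice.

Catalano et al. (2022) developed the frequentist theory for a fixed number of groups with unequal sizes. They extended Schwartz's theory to partially exchangeable data through a *reinforced* Kullback–Leibler condition. They then applied it, for fixed $\theta$, to the boosted HDP (bHDP), whose parent is a Pitman–Yor process. Let $n$ and $N$ be the smallest and largest sample sizes. For $\beta$-smooth densities and suitable covariance priors their rate is
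$$(N/n)^{1/2}N^{-\beta/(2\beta+d)}$$
up to logarithms, and it is uninformative beyond $N=n^{1+2\beta/d}$. Their supersmooth rate is $n^{-1/2}$ times a power of $\log N$. These are upper bounds, so they leave open whether more data in one group can do so much harm to another.

We prove that they can, when $\theta$ has a gamma prior. Let $D$ denote the effective dimension of the largest sample: $N^{d/(2\beta+d)}$ in the ordinary smooth case and $(\log N)^d$ in the supersmooth case. Under the assumptions of Section 3, which in the supersmooth case include bounds on the kernel covariance, we show the following.

(i) The posterior contracts at rate $\sqrt{D/n}$, up to a power of $\log n$.

(ii) When $D$ is at least a power of $n$, the rate $\sqrt{D/n}\wedge1$ is attained, up to a factor $D^{o(1)}$, at fixed and explicit densities. The density that is estimated so slowly is the standard Gaussian.

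(iii) If $D\ge n^{1+\eta}$, a suitable large group prevents any two small groups with different means from both being estimated consistently.

In the ordinary smooth case $\sqrt{D/n}$ is exactly the rate displayed above. Thus the general theorem of Catalano et al. (2022) gives both the right rate and the right consistency threshold for a prior in routine use. Our lower bounds use the prior on $\theta$, and we do not claim them for fixed $\theta$.

The mechanism is simple. The large group needs about $D$ components, and it drives $\theta$ to that order. Every other group is then treated as if it contained $D$ further observations from the parent. Most of the work lies in establishing the posterior order of $\theta$.

Some earlier work is closely related. Nguyen (2016) proved that the HDP can improve inference for a group when the number of groups diverges. Ascolani et al. (2023) showed that a prior on the concentration can yield consistency for the number of clusters in certain finite mixtures. Linero (2026) showed that a gamma prior on the concentration causes inconsistency when a Dirichlet process is fitted to continuous data without a kernel. There too the cause is excessive shrinkage, but the truth lies outside the Kullback–Leibler support. In our examples it lies inside, and the same prior is nearly minimax for balanced samples. We know of no earlier lower bound matching the rates of Catalano et al. (2022).

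Section 2 collects preliminaries and Section 3 states the main results. Section 4 studies the posterior of $\theta$, from which Section 5 derives the lower bounds. Section 6 lists open questions, and Section 7 contains the remaining proofs.

## 2. Background and preliminaries

**Asymptotic notation.** There are $m$ independent groups, and group $i$ consists of $n_i$ iid observations $X_i=(X_{ij})_j$ with density $p_{0,i}$ on $\mathbb R^d$. We put $n=\min_i n_i$ and $N=\max_i n_i$, and let $n\to\infty$ with $m$ fixed. An event holds *with high posterior probability* if its probability under $\Pi(\cdot\mid X)$ tends to one in probability. The positive constants $c,C$, and those implicit in $\lesssim$, may change between lines and do not depend on the sample sizes. We write $x^{[k]}=x(x+1)\cdots(x+k-1)$, and $\mathrm{Ga}(a,b)$ for the gamma law with shape $a$ and rate $b$.

**Distances.** The Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $h^2\le\|p-q\|_1\le2h$. The mean and variance of $\log(p/q)$ under $p$ are $\mathrm{KL}(p;q)$ and $V(p;q)$. A hat denotes a characteristic function.

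**Gaussian mixtures.** Let $\phi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$, and $p_{F,\Sigma}=F*\phi_\Sigma$. Eigenvalues $\mathrm{eig}_j$ are listed in increasing order.

**Dirichlet and Pitman–Yor processes.** If $F\sim\mathrm{DP}(\theta,H)$, then $F=\sum_jW_j\delta_{\zeta_j}$, where the $\zeta_j$ are iid from $H$ and $W_j=V_j\prod_{l<j}(1-V_l)$ for independent $V_j\sim\mathrm{Beta}(1,\theta)$. The variables $-\log(1-V_j)$ are exponential with rate $\theta$, so a Poisson tail bound gives
$$\mathbb P\Big(\sum_{j>M}W_j>\delta^2\Big)\le e^{-M+4\theta\log(1/\delta)},\qquad 0<\delta<1.\tag{1}$$
Given $k$ draws from a Pitman–Yor process $\mathrm{PY}(\alpha^*,\theta^*,F^*)$, the next is a fresh draw from $F^*$ with probability at least $\theta^*/(\theta^*+k)$.

**Evidence and tests.** Let $\mathcal E=\int\prod_{i,j}(p_i/p_{0,i})(X_{ij})\,d\Pi$. Suppose that $R\to\infty$ and $\mathcal E\ge e^{-R}$ with probability tending to one. We use two standard consequences (Ghosal and van der Vaart, 2017, Chapter 8 and Appendix D).

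- **(E1)** An event concerning parameters and latent variables has vanishing posterior probability if its prior probability is $o(e^{-R})$.
- **(E2)** Suppose that $\mathcal P$ is covered by $e^H$ Hellinger balls of radius $\epsilon/4$, and that $n_i\epsilon^2\ge C(H+R)$ for a large universal $C$. Then $\{p_i\in\mathcal P,\ h(p_i,p_{0,i})>\epsilon\}$ has vanishing posterior probability.

The first follows from Fubini's theorem and the second from the Le Cam–Birgé tests. By independence, both also apply to the sample $X_i$ with prior $\Pi(\cdot\mid X_{-i})$, where $X_{-i}$ denotes the other groups.

## 3. Posterior contraction rates with a learned concentration

### 3.1 Boosted HDP mixtures with a hyperprior

Fix $a,b,\theta^*>0$, $\alpha^*\in[0,1)$ and a nondegenerate Gaussian law $F^*$. The model is
$$\begin{aligned}
&(\theta,\tilde F,\Sigma_1,\dots,\Sigma_m)\sim\mathrm{Ga}(a,b)\times\mathrm{PY}(\alpha^*,\theta^*,F^*)\times G^m,\\
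&F_i\mid\theta,\tilde F\overset{\rm iid}\sim\mathrm{DP}(\theta,\tilde F),\qquad Z_{ij}\mid F_i\overset{\rm ind}\sim F_i,\qquad X_{ij}\mid Z_{ij},\Sigma_i\overset{\rm ind}\sim\mathrm{Norm}(Z_{ij},\Sigma_i).
\end{aligned}\tag{2}$$
We write $p_i=p_{F_i,\Sigma_i}$. The HDP is the case $\alpha^*=0$. Throughout we assume that, for some $a_2,a_3>0$ and all $s\ge1$,
$$G(\mathrm{eig}_1(\Sigma)\le1/s)\lesssim e^{-cs^{a_2}},\qquad G(\mathrm{eig}_d(\Sigma)\ge s)\lesssim s^{-a_3}.\tag{3}$$

### 3.2 Smoothness regimes and the unbalanced design

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$.

**Definition 1** *A positive density $p_0$ is supersmooth if $p_0=p_{F_0,\Sigma_0}$ with $F_0(\|z\|>s)\lesssim e^{-cs^2}$. It is $\beta$-smooth if, for some $\tau,\epsilon>0$ and some function $L$, we have $p_0(x)\lesssim e^{-c\|x\|^\tau}$ and*
$$|\partial^kp_0(x+y)-\partial^kp_0(x)|\le L(x)e^{C\|y\|^2}\|y\|^{\beta-\lfloor\beta\rfloor},\qquad|k|=\lfloor\beta\rfloor,$$
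*and the functions $(L/p_0)^{(2\beta+\epsilon)/\beta}$ and $(|\partial^kp_0|/p_0)^{(2\beta+\epsilon)/|k|}$, $1\le|k|\le\lfloor\beta\rfloor$, are integrable under $p_0$.*

The second notion is that of Shen et al. (2013), and it implies the one in Catalano et al. (2022). We call $G$ *thick* at $\Sigma_0$ if $G(\|\Sigma-\Sigma_0\|\le\delta)\ge\delta^C$ for small $\delta$. We consider three settings. Each has a dimension $D$ and a slowly growing factor $\omega=D^{o(1)}$.

**(O)** Every $p_{0,i}$ is $\beta$-smooth. For some $\kappa\le d$ and $a_4,a_5>0$, and all $0<s_1\le\dots\le s_d$ and $0<u<1$,
$$G\big(s_j<\mathrm{eig}_j(\Sigma^{-1})<s_j(1+u)\text{ for all }j\big)\gtrsim s_1^{a_4}u^{a_5}e^{-Cs_d^{\kappa/2}}.$$
Here $D=N^{d/(2\beta+d)}$ and $\omega=\log D$.

**(S)** Every $p_{0,i}=p_{F_{0,i},\Sigma_{0,i}}$ is supersmooth. The prior $G$ is thick at $I$ and at each $\Sigma_{0,i}$, and is supported on $\{I\le\Sigma\le\lambda I\}$ for some $\lambda\ge1$. Here $D=(\log N)^d$ and $\omega=e^{\sqrt{\log D}}$.

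**(S′)** As in (S), without the restriction on the support of $G$. Here $D=(\log N)^{d/2}$ and $\omega=e^{\sqrt{\log D}}$.

Setting (O) includes inverse Wishart priors for $d\ge2$, and an inverse gamma prior on the standard deviation for $d=1$ (Shen et al., 2013). Setting (S) includes a known covariance, after a linear change of coordinates. Setting (S′) includes inverse Wishart priors in every dimension.

The lower bounds concern the design
$$m\ge2,\qquad n_1=\dots=n_{m-1}=n,\qquad n_m=N,\qquad p_{0,m}=q.\tag{4}$$
In setting (O) we take
$$q(x)\propto\prod_{l=1}^d\operatorname{sech}(x_l)\Big\{1+\frac14\sum_{j\ge1}j^{-2}2^{-j\beta}\cos(2^jx_l)\Big\}.\tag{5}$$
Each bracket lies in $[1/2,3/2]$ and has finite $\beta$-Hölder norm. All derivatives of $\psi(x)=\prod_l\operatorname{sech}(x_l)$ are $O(\psi)$, and $\psi(x+y)\le e^{\sqrt d\|y\|}\psi(x)$. Hence $q$ is $\beta$-smooth with $L=C\psi$ and $\tau=1$.

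In settings (S) and (S′) we take the supersmooth density
$$q=p_{F_0,I},\qquad F_0(dz)=\tfrac12\delta_0(dz)+\tfrac12f(z)\,dz,\qquad f(z)\propto\exp\Big(-\sum_l\cosh z_l\Big).\tag{6}$$

### 3.3 Main results

**Theorem 2** *In settings (O) and (S) there is $t>0$ such that, for arbitrary sample sizes, with high posterior probability*
$$\max_ih(p_i,p_{0,i})\le\sqrt{D/n}\,(\log n)^t.$$

**Theorem 3** *In settings (O) and (S), consider design (4) with $p_{0,1}=\phi_I$. Assume that $D\ge n^\gamma$ for some $\gamma>0$. Then there is $t>0$ such that, with high posterior probability,*
$$D\omega^{-t}\le\theta\le D\omega^t\qquad\text{and}\qquad h(p_1,p_{0,1})\ge\omega^{-t}\min\big(1,\sqrt{D/n}\big).$$

In setting (O) the condition $D\ge n^\gamma$ is automatic, so the two theorems determine the worst-case rate up to logarithmic factors at every level of imbalance. In setting (S) they show that the correct power of $\log N$ is $d/2$. For comparison, the power in Catalano et al. (2022, Theorem 3), for fixed $\theta$ and unrestricted covariances, is at least $(d+2)/2$.

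**Theorem 4** *In settings (O), (S) and (S′), consider design (4) with $m\ge3$, and let $p_{0,1}$ and $p_{0,2}$ have different means. There are $t,\epsilon>0$ such that, if $D\ge n\omega^t$, then with high posterior probability*
$$\max\{h(p_1,p_{0,1}),\,h(p_2,p_{0,2})\}\ge\epsilon.$$

With three or more groups, the critical imbalance is therefore $N=n^{1+2\beta/d+o(1)}$ in setting (O), and $\log N=n^{1/d+o(1)}$ in setting (S). For example, take $d=2$, $\beta=1$ and an inverse Wishart prior. Two Gaussian samples of size $n$ with different means are estimated consistently if the third sample, drawn from (5), has size $n^{1.9}$. They are not if it has size $n^{2.1}$.

We now turn to the general theory. Let $\bar\epsilon_n\le\epsilon_n$ with $n\bar\epsilon_n^2\to\infty$. Catalano et al. (2022, Theorem 7) prove that $\epsilon_n$ is a Hellinger contraction rate under two conditions. The first is that
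$$\Pi\big(\mathrm{KL}(p_{0,i};p_i)\vee V(p_{0,i};p_i)\le(n/n_i)^\rho\,\bar\epsilon_n^2\text{ for all }i\big)\ge e^{-Cn\bar\epsilon_n^2}\tag{7}$$
holds with $\rho=1$. The second is that some set of densities, covered by $e^{n\epsilon_n^2}$ balls of radius $\epsilon_n/2$, contains each $p_i$ except with prior probability at most $e^{-(C+2m+1)n\bar\epsilon_n^2}$. The ordinary prior mass condition corresponds to $\rho=0$.

**Corollary 5** *For every $\rho\in[0,1)$ this statement becomes false. It fails for model (2) with two groups, in setting (O), for every $d$, $\beta$ and $\alpha^*$.*

## 4. Posterior asymptotics for the concentration parameter

We begin with rough bounds. Let $K_m$ be the number of distinct values among $Z_{m1},\dots,Z_{mn_m}$.

**Proposition 6** *Let $R=CD(\log N)^{t_0}$ in setting (O), and $R=C(\log N)^{d+1}$ in settings (S) and (S′), with $C$ and $t_0$ large enough. Then $\mathcal E\ge e^{-R}$ with probability tending to one. Moreover, with high posterior probability,*
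$$\theta\lesssim R,\qquad K_m\lesssim R\log N,\qquad h^2(p_i,p_{0,i})\lesssim R(\log N)^2/n_i\quad\text{for all }i.$$

The next lemma converts a count of components into a lower bound on the measure $\theta\tilde F$. In design (4), call a point *$w$-heavy* if it occurs at least $wN$ times among $Z_{m1},\dots,Z_{mN}$.

**Lemma 7** *In design (4), let $w\in[1/N,1]$, and let $J$ be the number of $w$-heavy points in a Borel set $B$. If $(1-\alpha^*)J>\theta^*+m$, the conditional law of $\theta\tilde F(B)$ given $(Z,X)$ stochastically dominates*
$$\mathrm{Ga}\big((1-\alpha^*)J-\theta^*-m,\ \ b+m+m\log n+\log(1/w)\big).$$

The rate parameter involves $\log(1/w)$, where the usual conditional law of $\theta$ given the number of tables would give $\log N$. This is needed for the sharp supersmooth exponent.

For the same reason we must improve on $\theta\lesssim R$ in setting (S). We do so by comparing Dirichlet means with different concentrations. The reduction to $k+1$ points is in the spirit of Lindsay (1983), and the proof uses the link between Dirichlet averages and simplex splines (Karlin et al., 1986).

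**Lemma 8** *Let $A:\mathbb R^d\to\mathbb R^k$ be bounded and measurable, and let $Q_\theta$ be the law of $\int A\,dF$ for $F\sim\mathrm{DP}(\theta,H)$. For every $H$, every integer $M\ge k+1$ and every $s\in[0,1)$, we have $Q_{M+s}\le M^{2k+2}Q_{k+1+s}$ as measures.*

**Proposition 9** *In setting (S), $1/N\le\theta\le CD\log D$ with high posterior probability. The same holds, with the same $N$ and $D$, for the posterior given any subset of the groups.*

## 5. Derivation of the lower bounds

The large group forces $\theta\tilde F$ to be large even in regions that a Gaussian sample of size $n$ does not visit.

**Proposition 10** *In any of the three settings, consider design (4) with $D\ge n^\gamma$ for some $\gamma>0$. Fix $r>0$, and let $B$ be the unit ball centered at $(r\sqrt{\log D},0,\dots,0)$. There is $t_1>0$ such that $\theta\tilde F(B)\ge D\omega^{-t_1}$ with high posterior probability.*

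We combine this with conjugacy. Given $Z$, the data are independent of $(\theta,\tilde F,F_1,\dots,F_m)$, so
$$F_i\mid\theta,\tilde F,Z,X\sim\mathrm{DP}\Big(\theta+n_i,\ \frac{\theta\tilde F+\sum_j\delta_{Z_{ij}}}{\theta+n_i}\Big).\tag{8}$$

**Proof of Theorem 3.** Propositions 6, 9 and 10 give the bounds on $\theta$. Take $r^2=4(1+1/\gamma)$ in Proposition 10. By (8), $F_1(B)$ is conditionally beta distributed. Its mean is at least $\theta\tilde F(B)/(\theta+n)$, and its squared coefficient of variation is at most $1/(\theta\tilde F(B))$. By Chebyshev's inequality, with high posterior probability,
$$F_1(B)\ge\frac{\theta\tilde F(B)}{2(\theta+n)}\ge\omega^{-C}\min(1,D/n).$$
The half-space $E=\{x:x_1\ge r\sqrt{\log D}-1\}$ contains $B$. Hence $\int_Ep_1\ge F_1(B)/2$, whatever the value of $\Sigma_1$. On the other hand,
$$\int_E\phi_I\le D^{-r^2/4}\le D^{-1}\min(1,D/n).$$
The claim follows from $h(p_1,\phi_I)\ge(\int_Ep_1)^{1/2}-(\int_E\phi_I)^{1/2}$ and $\omega=D^{o(1)}$. ∎

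**Proof of Theorem 4.** Apply Proposition 10 with $r=\gamma=1$, and put $t=t_1+1$. Then $\theta/n\ge\omega\to\infty$ with high posterior probability.

Fix $\xi\in\mathbb R^d$. By (8), for $i=1,2$, the conditional mean of $\hat F_i(\xi)$ is within $2n/\theta$ of the characteristic function of $\tilde F$ at $\xi$. Its conditional variance is at most $1/\theta$. Thus $\hat F_1(\xi)-\hat F_2(\xi)\to0$ in posterior probability. Since $\hat\phi_\Sigma$ takes values in $(0,1]$,
$$\big|\operatorname{Im}\{\hat p_1(\xi)\overline{\hat p_2(\xi)}\}\big|\le|\hat F_1(\xi)-\hat F_2(\xi)|\to0.$$
The true means differ, so we may choose $\xi$ with $\operatorname{Im}\{\hat p_{0,1}(\xi)\overline{\hat p_{0,2}(\xi)}\}\ne0$. We conclude by $|\hat p_i-\hat p_{0,i}|\le2h(p_i,p_{0,i})$. ∎

## 6. Future developments

Two gaps remain. With only two groups and $D\ge n$, Theorem 3 bounds the error below by $\omega^{-t}$, but we have not proved inconsistency. In setting (S′), Proposition 6 gives consistency when $\log N=o(n^{1/(d+3)})$, and Theorem 4 gives inconsistency when $\log N\ge n^{2/d+\eta}$. The critical exponent is unknown.

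Our proofs trace the damage to a single shared parameter. It would be useful to know how much imbalance can be tolerated with group-specific concentrations, with a lighter-tailed prior on $\theta$, or with an additional prior on $\theta^*$.

## 7. Proofs

### 7.1 Proof of Proposition 6

We first give two lemmas for the supersmooth case. They use the moment matching method of Ghosal and van der Vaart (2001).

**Lemma 11** *Fix $c_1>0$ and a compact set $\mathcal S$ of positive definite matrices. For large $\nu$ there are $k\lesssim(\log\nu)^d$, a bounded measurable $A:\mathbb R^d\to\mathbb R^k$ and a continuous map $v$ such that*
$$|\phi_\Sigma(x-z)-\langle v(x,\Sigma),A(z)\rangle|\le\nu^{-c_1}$$
*for all $z\in\mathbb R^d$, $\Sigma\in\mathcal S$ and $\|x\|\le c_1\sqrt{\log\nu}$.*

**Proof** For $\|z\|>C\sqrt{\log\nu}$ with $C$ large, the kernel is below $\nu^{-c_1}$. For the remaining $z$, its exponent is $O(\log\nu)$. The Taylor polynomial of the exponential, of degree a large multiple of $\log\nu$, then has the required accuracy. Let $A$ list the monomials in $z$ up to twice that degree, each multiplied by $\mathbb 1\{\|z\|\le C\sqrt{\log\nu}\}$. ∎

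**Lemma 12** *In settings (S) and (S′), let $\mathcal I$ be a set of groups, and let $X'$ be the data of the remaining groups, if any. For large $\nu\le N$, all $\theta\ge1/N$ and all $X'$,*
$$\Pi\big(\|p_i-p_{0,i}\|_1\le\nu^{-2}\text{ for }i\in\mathcal I\mid\theta,X'\big)\ge\exp\{-C(\log\nu)^d\log N-C\theta\log\nu\}.$$

**Proof** Fix $i\in\mathcal I$ and put $\delta=\nu^{-3}$. Choose $c_1\ge4$ so that $F_{0,i}$ and $p_{0,i}$ give mass at most $\nu^{-4}$ to the complement of the ball of radius $c_1\sqrt{\log\nu}$. Condition $F_{0,i}$ on this ball. By Carathéodory's theorem, the resulting law has the same integral of $A$ as some $F'=\sum_{j\le J}w_j\delta_{z_j}$ supported in the ball, with $J\le k+1$. Lemma 11 and the identity $\|p-p_0\|_1=2\int(p_0-p)_+$ give $\|p_{F',\Sigma_{0,i}}-p_{0,i}\|_1\le\delta$.

Consequently $\|p_i-p_{0,i}\|_1\le C\delta\le\nu^{-2}$ provided that $\|\Sigma_i-\Sigma_{0,i}\|\le\delta$ and the first $J$ sticks of $F_i$ satisfy
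$$0\le W_j-(1-\delta)w_j\le\frac\delta{2J},\qquad\|\zeta_j-z_j\|\le\delta.$$

Given $(\theta,X')$, the weights and covariances of the groups in $\mathcal I$ retain their prior laws and are independent of the atoms. The condition on $\Sigma_i$ has probability at least $\delta^C$. With $r_j=1-\sum_{l\le j}W_l$, the density of $(W_1,\dots,W_J)$ is
$$\theta^Jr_J^{\theta-1}\prod_{j<J}r_j^{-1}\ge\theta^Jr_J^\theta.$$
On the required set $r_J\ge\delta/2$, so that set has probability at least $(\theta\delta/2J)^J(\delta/2)^\theta$.

For the atoms, condition further on the allocations to sticks in the remaining groups and on the atoms of their occupied sticks. These are at most $mN$ draws from $\tilde F$, and given them $X'$ carries no further information about $\tilde F$. Each of the atoms that we need, taken in turn over all $i\in\mathcal I$, is fresh with conditional probability at least $N^{-2}$. It then falls in its ball with probability at least $\nu^{-C}$. Multiplying the bounds proves the lemma. ∎

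*Evidence in settings (S) and (S′).* Lemma 12 with all groups, $\nu=N$ and $\theta\in[1,2]$ shows that $\mathcal V=\{\max_i\|p_i-p_{0,i}\|_1\le N^{-2}\}$ has prior probability at least $e^{-C(\log N)^{d+1}}$. On $\mathcal V$, the joint density of the data is within $m/N$ of the true one in $L_1$. The likelihood ratio averaged over $\Pi(\cdot\mid\mathcal V)$ therefore has mean absolute deviation from one at most $m/N$. Hence
$$\mathcal E\ge\Pi(\mathcal V)/2\quad\text{with probability tending to one.}\tag{9}$$

*Evidence in setting (O).* We use Catalano et al. (2022, Proposition 8(ii)) with all sample sizes equal to $N$. It gives an exponent $t'$, not depending on $\theta$, with the following property. For each fixed $\theta$ and all large $N$, the event that every $\mathrm{KL}(p_{0,i};p_i)$ and $V(p_{0,i};p_i)$ is at most $C_\theta D(\log N)^{t'}/N$ has prior probability at least $\exp\{-C_\theta D(\log N)^{t'}\}$.

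Put $R_0=D(\log N)^{t'+1}$. The extra logarithm eventually absorbs $C_\theta$, so Fatou's lemma applied to the integral over $\theta$ gives, for large $N$,
$$\Pi\big(\mathrm{KL}(p_{0,i};p_i)\vee V(p_{0,i};p_i)\le R_0/N\text{ for all }i\big)\ge e^{-R_0}.\tag{10}$$
Since $n_i\le N$, Jensen's and Chebyshev's inequalities yield $\mathcal E\ge e^{-(2m+1)R_0}$ with probability at least $1-1/(mR_0)$. This is Lemma 6 of the same paper.

*The remaining bounds.* We have $\Pi(\theta>CR)\le e^{-2R}$ for large $C$. The number $K_m$ is at most the number of occupied sticks of group $m$. Given $\theta$, the latter is a sum of independent Bernoulli variables with mean at most $1+\theta(1+\log N)$. Chernoff's bound and (E1) give the claims on $\theta$ and $K_m$.

We use a sieve like that of Shen et al. (2013). Let $\mathcal P(M,\bar\lambda,\delta)$ consist of the densities $p_{F,\Sigma}$ such that:

- $F$ gives mass at least $1-\delta^2$ to some $M$ points of norm at most $R$;
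- the eigenvalues of $\Sigma$ lie in $[R^{-2/a_2},\bar\lambda]$.

For $\Sigma,\Sigma'\ge\sigma^2I$ we have
$$\|\phi_\Sigma(\cdot-z)-\phi_{\Sigma'}(\cdot-z')\|_1\lesssim\|z-z'\|/\sigma+\|\Sigma-\Sigma'\|/\sigma^2.$$
Discretizing weights, atoms and covariances therefore covers the sieve by $e^H$ Hellinger balls of radius $C\delta$, where
$$H\lesssim M\log(MR/\delta)+\log(1+\bar\lambda).\tag{11}$$

Take $\delta=1/N$, $M=\lceil CR\log N\rceil$ and $\bar\lambda=e^{CR}$. By (1), (3) and the tails of $\theta$ and $F^*$, for any prescribed $C'$ we can choose $C$ so that
$$\Pi\big(p_i\notin\mathcal P(M,\bar\lambda,\delta)\big)\le e^{-C'R},\qquad H\lesssim R(\log N)^2.\tag{12}$$
Now (E1) and (E2) complete the proof. ∎

### 7.2 Proof of Lemma 7

It suffices to condition on $Z$. Let $z_1,\dots,z_K$ be its distinct values, and let $n_{il}$ be the frequency of $z_l$ in group $i$. Put $v_l=\tilde F\{z_l\}$. Given $(\theta,\tilde F)$, this configuration has probability
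$$\prod_i\frac{\prod_l(\theta v_l)^{[n_{il}]}}{\theta^{[n_i]}}.$$
The atoms of $\tilde F$ are iid from the diffuse law $F^*$, independently of its weights. The $K$th factorial moment measure of those weights has density proportional to
$$\Big(1-\sum_lv_l\Big)^{\theta^*+K\alpha^*-1}\prod_lv_l^{-1-\alpha^*}$$
on the simplex (Handa, 2009, Theorem 2.1). The conditional density of $(\theta,v)$ given $Z$ is proportional to the product of these two expressions and the prior density of $\theta$.

Set $\mu_l=\theta v_l$ and $\mu_0=\theta-\sum_{l\ge1}\mu_l$, so that $d\mu=\theta^Kd\theta\,dv$. The conditional density of $(\mu_0,\dots,\mu_K)$ is then proportional to
$$\theta^{a-\theta^*}e^{-b\theta}\,\mu_0^{\theta^*+K\alpha^*-1}\prod_{l\ge1}\mu_l^{-1-\alpha^*}\prod_i\frac{\prod_{l\ge1}\mu_l^{[n_{il}]}}{\theta^{[n_i]}},\qquad\theta=\sum_{l\ge0}\mu_l.\tag{13}$$

Let $\mathcal J$ index the $w$-heavy points of $B$. For $l\in\mathcal J$ write $\mu_l=sx_l$, with $\sum_{\mathcal J}x_l=1$. Condition also on the $x_l$ and on the $\mu_l$ with $l\notin\mathcal J$. The density $g(s)$ of $s$ is proportional to $s^{J-1}$ times (13). Note that $s\le\theta$ and $d\theta/ds=1$.

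The factor of group $m$ has logarithmic derivative
$$\sum_{l\in\mathcal J}x_l\Big\{\sum_{0\le j<n_{ml}}\frac1{\mu_l+j}-\sum_{0\le j<N}\frac1{\theta+j}\Big\}\ge\frac{J-1}s-1-\log\frac1w.$$
Indeed, the terms with $j=0$ contribute at least $(J-1)/s$. Those with $1\le j<n_{ml}$ contribute a nonnegative amount because $\mu_l\le\theta$. The rest are controlled by $\sum_{n_{ml}\le j<N}1/j\le1+\log(1/w)$.

The factor of each other group has logarithmic derivative at least $-1/s-1-\log n$. The remaining factors, including $s^{J-1}$, contribute at least $-(\alpha^*J+1+\theta^*)/s-b$. Altogether,
$$(\log g)'(s)\ge\frac{(1-\alpha^*)J-\theta^*-m-1}s-\{b+m+m\log n+\log(1/w)\}.$$
The ratio of $g$ to the stated gamma density is thus nondecreasing, which implies stochastic domination. Finally, $\theta\tilde F(B)\ge s$. ∎

### 7.3 Proof of Lemma 8

We may assume $M>k+1$. Fix $y_1,\dots,y_M\in\mathbb R^k$. For $S\subset[M]=\{1,\dots,M\}$, let $\lambda_S$ be the law of $\sum_{j\in S}U_jy_j$, where $(U_j)_{j\in S}$ is uniform on the simplex. We claim that
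$$\lambda_{[M]}\le\binom{M-1}k\sum_{|S|=k+1}\lambda_S.\tag{14}$$
Both sides are weakly continuous in the $y_j$, so we may take these points in general position.

Let $S^*$ index a simplex of maximal volume $v^*$ among those spanned by $k+1$ of the points. Under $\lambda_{[M]}$, the total weight $U$ of $S^*$ has law $\mathrm{Beta}(k+1,M-k-1)$. Given the weights outside $S^*$, the weighted sum is uniform on a translate of $U$ times that simplex. Hence $\lambda_{[M]}$ has density at most
$$\frac{\mathbb E(U^{-k})}{v^*}=\binom{M-1}k\frac1{v^*}.$$
By Carathéodory's theorem, every point of the convex hull lies in a simplex spanned by some $S$ with $|S|=k+1$. There $\lambda_S$ has density at least $1/v^*$. This proves (14).

Now let the $y_j$ be iid from $Q_1$. Mixing $j$ independent $\mathrm{DP}(1,H)$ variables with weights uniform on the simplex gives a $\mathrm{DP}(j,H)$ variable. Taking expectations in (14) therefore gives
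$$Q_M\le\binom{M-1}k\binom M{k+1}Q_{k+1}\le M^{2k+1}Q_{k+1}.$$

For $s>0$, $Q_{M+s}$ is the law of $UY+(1-U)Y'$, with $U\sim\mathrm{Beta}(s,M)$, $Y\sim Q_s$ and $Y'\sim Q_M$ independent. The density ratio of $\mathrm{Beta}(s,M)$ to $\mathrm{Beta}(s,k+1)$ is at most $\prod_{j=k+1}^{M-1}(1+s/j)\le M$. The lemma follows. ∎

### 7.4 Proof of Proposition 9

Consider any subset of the observations, and condition on their partition into sticks. A group with $n'\ge1$ retained observations and $k'\ge1$ occupied sticks contributes the factor $\theta^{k'}/\theta^{[n']}$ to the density of $\theta$. This factor has logarithmic derivative at least $-1-\log N$. The posterior of $\theta$ therefore dominates $\mathrm{Ga}(a,b+m+m\log N)$. So $\theta\ge1/N$ with posterior probability $1-o(1)$, uniformly over subsets and data.

With probability tending to one, all observations have norm at most $C\sqrt{\log N}$, and we assume this from now on. Let $\mathcal L=\prod p_i(X_{ij})$ be the likelihood of the groups under consideration, and let $\mathcal L_{-ij}$ omit one factor. Write $\mathbb E$ for prior expectation.

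The ratio $\mathbb E\mathcal L/\mathbb E\mathcal L_{-ij}$ is a predictive density, which we bound below as in Ghosal and van der Vaart (2007, Section 8). When $\theta\ge1/N$, the omitted observation occupies a new stick with a fresh atom with probability at least $N^{-4}$. It then has density $p_{F^*,\Sigma_i}$, which is at least $N^{-C}$ at $X_{ij}$. Thus $\mathbb E\mathcal L_{-ij}\le N^{c_2}\mathbb E\mathcal L$ for some $c_2$.

Apply Lemma 11 with $\nu=N$ and with $c_1$ large enough to cover the data and give accuracy $\delta=N^{-c_2-2}$. Define
$$\underline p_i(x)=\Big(\Big\langle v(x,\Sigma_i),\int A\,dF_i\Big\rangle-\delta\Big)_+,\qquad\underline{\mathcal L}=\prod\underline p_i(X_{ij}).$$
At the observations $p_i-2\delta\le\underline p_i\le p_i$. Consequently $\underline{\mathcal L}\le\mathcal L$ and
$$\mathbb E(\mathcal L-\underline{\mathcal L})\le2\delta\sum_{i,j}\mathbb E\mathcal L_{-ij}\le\frac{2m}N\,\mathbb E\mathcal L.$$

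Let $g(\theta)=\mathbb E(\underline{\mathcal L}\mid\theta)$. Given $\theta$, $\tilde F$ and the covariances, the $F_i$ are independent Dirichlet processes. Applying Lemma 8 to each, and integrating over $\tilde F$ and the covariances, gives
$$g(M+s)\le M^{m(2k+2)}g(k+1+s).$$
The ratio of the prior densities of $\theta$ at $M+s$ and at $k+1+s$ is at most $(M+1)^ae^{-b(M-k-1)}$. Integrating over $s\in[0,1)$ and summing over $M$, we obtain, for every integer $M_0>k$,
$$\frac{\mathbb E(\mathcal L\,\mathbb 1\{\theta\ge M_0\})}{\mathbb E\mathcal L}\le\frac{2m}N+\sum_{M\ge M_0}M^{m(2k+2)}(M+1)^ae^{-b(M-k-1)}.$$
Since $k\lesssim D$, this tends to zero for $M_0=\lceil CD\log D\rceil$ with $C$ large. ∎

### 7.5 Proof of Proposition 10

Write $F=F_m$ and $\Sigma=\Sigma_m$. Let $\mathcal H$ be the set of $w$-heavy points, for a deterministic $w\ge1/N$ chosen below. By (8), the conditional mean of $F(\mathcal H^c)$ is at most $\theta/N+wK_m$. Proposition 6 and Markov's inequality show that, with high posterior probability,
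$$F(\mathcal H^c)\le wR(\log N)^2,\qquad\|p_{F,\Sigma}-q\|_1\le\epsilon:=C\sqrt{R/N}\log N.\tag{15}$$
We will deduce from (15) that $|\mathcal H\cap B|\ge D\omega^{-C}$, for a choice of $w$ with $\log(1/w)\le\omega^C$. Since $\log n\lesssim\log D\lesssim\omega$, Lemma 7 and Chebyshev's inequality then prove the proposition. Let $B'$ be the ball concentric with $B$ of radius $1/2$.

**Setting (O).** Take $w=1/N$. The Fourier transform of $\operatorname{sech}$ is positive, so (5) gives $\hat q(2^je_l)\ge cj^{-2}2^{-j\beta}$ for every coordinate vector $e_l$. Let $j$ be the largest integer for which this bound is at least $2\epsilon$. Then
$$e^{-4^j\Sigma_{ll}/2}\ge|\hat p_{F,\Sigma}(2^je_l)|\ge\epsilon,\qquad2^{-j}\lesssim\{\epsilon(\log N)^2\}^{1/\beta}.$$
It follows that $\operatorname{tr}\Sigma\le\sigma^2$, where $\sigma=D^{-1/d}(\log N)^C$.

Let $U$ be the union of the balls of radius $\sigma\log N$ centered at the points of $\mathcal H$. By (15),
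$$\int_{U^c}q\le\epsilon+F(\mathcal H^c)+Ce^{-c(\log N)^2}\le N^{-c}.$$
On $B$ we have $q\ge e^{-C\sqrt{\log N}}$, so the volume of $B'\setminus U$ tends to zero. Only balls centered in $B$ can meet $B'$. Therefore $|\mathcal H\cap B|\gtrsim(\sigma\log N)^{-d}\ge D\omega^{-C}$.

**Settings (S) and (S′).** Put $\ell=\log N$ and $\Delta=\Sigma-I$, and note that $\epsilon\le N^{-1/3}$. Let $T=\ell/(\log\ell)^3$ in (S) and $T=\sqrt\ell/2$ in (S′). In both cases $T^d\ge D/\omega$ for large $N$.

*Step 1: recovery of frequencies up to $T$.* We show that
$$\big|\hat F(\xi)e^{-\xi^\top\Delta\xi/2}-\hat F_0(\xi)\big|\le e^{-T}\qquad\text{for }\|\xi\|\le T.\tag{16}$$
In (S′) the left side is at most $N^{-1/3}e^{T^2/2}$, which suffices.

In (S) we have $\Delta\ge0$, so $F*\mathrm{Norm}(0,\Delta)$ is a probability measure. We compare its moments with those of $F_0$ through Hermite polynomials, as in Wu and Yang (2020). Let $Y$ and $Y_0$ be distributed as the projections of these two laws on a unit vector, and let $\eta,\eta'$ be independent standard normal variables. The densities of $Y+\eta$ and $Y_0+\eta$ are within $N^{-1/3}$ in $L_1$. Hence
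$$\mathbb P(|Y|>2\sqrt\ell)\le2\,\mathbb P(|Y+\eta|>2\sqrt\ell)\lesssim N^{-1/3}.$$
Replace $Y$ by $Y\mathbb 1\{|Y|\le2\sqrt\ell\}$. This changes its law by $O(N^{-1/3})$ in total variation. The tails in (6) give $\mathbb E|Y_0|^j\le\{C\log(j+1)\}^j$ for $j\ge1$.

Let $k=\lceil\ell/(\log\ell)^{3/2}\rceil$ and $H_j(x)=\mathbb E(x+\mathrm i\eta')^j$. Then $\mathbb EH_j(Y+\eta)=\mathbb EY^j$ and, for $j\le2k$,
$$\mathbb EH_j(Y+\eta)^2\le\mathbb E(|Y|+|\eta|+|\eta'|)^{2j}\le(C\ell)^j.$$
The same holds for $Y_0$. Since $k\log\ell=o(\ell)$, the Cauchy–Schwarz inequality gives
$$|\mathbb EY^j-\mathbb EY_0^j|\le CN^{-1/6}(C\ell)^k\le N^{-1/7},\qquad j\le2k.$$
Expand both characteristic functions to order $2k-1$. The left side of (16) is then at most
$$CN^{-1/3}+N^{-1/7}e^T+\Big(\frac{CT\log k}k\Big)^{2k}.$$
This is at most $e^{-T}$ for large $N$, because $T=o(\ell)$ and $T\log k=o(k)$.

*Step 2: local mass.* Write $\Delta=\Delta_+-\Delta_-$ for the decomposition into positive and negative parts. Clearly $\Delta_-\le I$. By the Riemann–Lebesgue lemma, $\hat F_0(\xi)\to1/2$ as $\|\xi\|\to\infty$. Evaluating (16) at a leading eigenvector of $\Delta$ of length $T$ therefore gives $\|\Delta_+\|\le3/T^2$.

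Let $u=\omega^{r+1}$, $s=u/T$ and $w=e^{-2u}$. Then $u/\log\ell\to\infty$ and $u=\ell^{o(1)}$, so $w\ge1/N$. Moreover $f\ge12e^{-u}$ within distance $2\sqrt d$ of $B$, for large $N$. A centered Gaussian vector with covariance $\Delta_-+s^2I\le2I$ has norm at most $2\sqrt d$ with probability at least $1/2$. Thus $p_{F_0,\Delta_-+s^2I}\ge3e^{-u}$ on $B$.

Fourier inversion, using (16) for $\|\xi\|\le T$ and the factor $e^{-s^2\|\xi\|^2/2}$ elsewhere, gives
$$\|p_{F,\Delta_++s^2I}-p_{F_0,\Delta_-+s^2I}\|_\infty\le CT^d\big(e^{-T}+e^{-u^2/4}\big)\le e^{-u}.$$
Hence $p_{F,\Delta_++s^2I}(x)\ge2e^{-u}$ for every $x\in B$.

*Step 3: counting.* The last kernel has covariance between $s^2I$ and $2s^2I$, so it is at most $s^{-d}e^{-\|x-z\|^2/(4s^2)}$. By (15), the points outside $\mathcal H$ and the points farther than $us$ from $x$ together contribute at most
$$s^{-d}\big(wR\ell^2+e^{-u^2/4}\big)\le e^{-u}.$$
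Every $x\in B'$ therefore has a point of $\mathcal H$ within distance $us=u^2/T\to0$. Comparing volumes gives $|\mathcal H\cap B|\gtrsim(T/u^2)^d\ge D\omega^{-C}$. ∎

### 7.6 Proof of Theorem 2

Since $h\le\sqrt2$, we may assume $D\le n$. In setting (O) this implies $\log N\lesssim\log n$, and Proposition 6 gives the result.

In setting (S) it implies $\log N\le n$ and $R\lesssim n^2$. Fix $i$. Arguing along subsequences, we may treat the cases $n_i\ge n^4$ and $n_i<n^4$ separately. If $n_i\ge n^4$, Proposition 6 gives $h^2(p_i,p_{0,i})\lesssim D(\log N)^3/n^4\le D/n$.

Suppose that $n_i<n^4$, and regard $\Pi'=\Pi(\cdot\mid X_{-i})$ as the prior for $X_i$. Put $\theta_+=CD\log D$. By Proposition 9, $\Pi'(1/N\le\theta\le\theta_+)\ge1/2$ with probability tending to one. Apply Lemma 12 with $\mathcal I=\{i\}$ and $\nu=n_i$, and argue as for (9). With probability tending to one, the evidence of $X_i$ under $\Pi'$ is then at least $e^{-R'}$, where $R'=CD(\log n)^{d+1}$.

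Let $M=\lceil CR'\rceil$ with $C$ large. By (1), the event that $\theta\le\theta_+$ and the sticks of $F_i$ beyond the $M$th have total weight above $n^{-2}$ has $\Pi'$-probability at most $e^{-2R'}$. By (E1) for $\Pi'$, its posterior probability vanishes. Proposition 9 excludes $\theta>\theta_+$. Finally, (E1) for $\Pi$ shows that the first $M$ atoms of $F_i$ have norm at most $R$ with high posterior probability, because $Me^{-cR^2}=o(e^{-R})$.

Thus $p_i\in\mathcal P(M,\lambda,1/n)$ with high posterior probability. For this sieve (11) gives $H\lesssim R'\log n$. By (E2) for $\Pi'$, with high posterior probability,
$$h^2(p_i,p_{0,i})\lesssim D(\log n)^{d+2}/n.\qquad∎$$

### 7.7 Proof of Corollary 5

Take design (4) in setting (O), with $m=2$, $p_{0,1}=\phi_I$ and $N=\lceil n^{1+\beta/d}\rceil$. Then $D\le n$ for large $n$. Put $N'=\lceil n(N/n)^\rho\rceil$.

The bounds (10) and (12) involve no data, so they also hold with $N'$ in place of $N$. Let $R_0'$ be the corresponding value of $R_0$, and set
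$$n\bar\epsilon_n^2=R_0',\qquad n\epsilon_n^2=CR_0'(\log N')^2.$$
Since $R_0'/N'\le(n/n_i)^\rho\bar\epsilon_n^2$, bound (10) implies (7). Bound (12) supplies the required sieve. However, $\rho<1$ makes $\epsilon_n$ smaller than $\sqrt{D/n}$ by a positive power of $n$. By Theorem 3 it is not a contraction rate. ∎
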